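# Robust Conformal CBF and CLF Certificates via a Fixed Set of Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust control barrier function (CBF) or control Lyapunov function (CLF) policy needs a bound on the model error, and deploying the policy changes the distribution of that error. Mirzaeedodangeh, Shekhtman, Matni, and Lindemann showed that finite-horizon probabilistic safety and stability certificates survive such a policy update. They assume that initial states are i.i.d., that trajectories exist over the horizon, and that the margin covers a conformal threshold plus a bound on the shift. We give a shorter, self-contained proof with the same constants and without their compactness assumptions. It fixes one set of initial states before the calibration data are drawn, and then needs two derivative computations. We also reprove their convergence results without the Dvoretzky–Kiefer–Wolfowitz inequality. Under their Lipschitz, fixed-point, and density assumptions, and with margins that stay where these assumptions apply, the range of the sensitivity constant extends from $\kappa<1/3$ to $\kappa<1$.

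## I. Introduction

Barrier and Lyapunov functions reduce safety and stability to pointwise constraints on the control input. If the dynamics are known only approximately, these constraints are tightened by a margin that should exceed the model error [2], [3]. Conformal prediction (CP) can estimate this margin from sampled trajectories [4]. However, a new margin produces a new policy, whose trajectories are not distributed like the sampled ones.

The authors of [1] handle this by adding a shift budget to the CP threshold at each policy update. Their main result, [1, Theorem 2], certifies safety or stability of the updated policy. Its proof starts from the sample-conditional coverage theorem [5], [6], which rests on Hoeffding's inequality. It derives an adversarially robust version, applies that to an auxiliary coupled score, and identifies the law of this score with that of the deployed one. Separate invariance and stability theorems are then proved under a uniform error bound, using compactness, and their proofs are reused under a trajectory-level bound. We know of no other proof.

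We work with initial states instead, because their distribution does not shift. Consider the initial states whose model error under the *current* policy is at most its population $(1-\alpha)$-quantile. This set is fixed before calibration. Unless the CP threshold underestimates that quantile, the *next* policy succeeds from almost every point of the set, however it was computed from the data. The contributions are as follows.

- We prove Theorems 1 and 2 of [1] in one argument, under their sampling and shift assumptions. It cites no coverage theorem, concentration inequality, or continuation theorem. Safety and stability are treated at once, and compactness is not needed.
- We obtain the convergence results [1, Theorem 3 and Corollary 1] from one identity for the update rule and the binomial estimate already used for the certificates.
- With the other hypotheses of those convergence results unchanged, a separate short argument replaces $\kappa<1/3$ by $\kappa<1$.

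### A. Related work

*Conformal certificates in control.* The fixed-policy certificate appears in [4]. Adding a perturbation bound to a CP threshold is the idea of adversarially robust CP [7]. The episodic scheme, its update rule, and the condition $\kappa<1/3$ originate in [8] and were developed for CBFs and CLFs in [1]. We leave this algorithm unchanged.

*Sample-conditional coverage.* Counting the scores below a population quantile is the argument of Vovk [5], in the form given by Duchi [6, Section 2.1]. The first step of our proof is their count. The binomial bound is due to Okamoto and Hoeffding [9], [10]. We prove it by the likelihood-ratio method (see, e.g., [11]), with the derivative estimate familiar from the proof of Pinsker's inequality.

*Invariance by comparison.* The integrating factor for barrier and Lyapunov inequalities is standard and is also used in [1]. Comparison arguments are known to give invariance without compactness, for as long as a solution exists [12]. The ingredients of our main proof are thus classical, and our contribution is the shorter route through them.

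*Performative calibration.* The procedure in [13] approaches its target threshold from the conservative side. A similar one-sided behavior explains our extension to $\kappa<1$. A feasibility threshold at sensitivity one is established in [14] for a different model, based on total variation.

## II. Problem formulation

We use the setting of [1]. The system is
$$\dot x=f(x,u)=\hat f(x,u)+\varepsilon(x,u),\qquad x\in\mathbb R^{n_x},\ u\in\mathcal U,\tag{1}$$
with $f$ continuous and unknown, $\hat f$ the nominal model, and $\varepsilon$ the model error. A policy is a feedback law $u=\pi(x)$. The horizon is $T>0$, and initial states have law $\mu$ on a set $\mathcal X_0$.

### A. Robust Barrier and Lyapunov Constraints

Let $\mathcal X\subseteq\mathbb R^{n_x}$ be open and let $r\ge0$ be a margin.

For safety, we are given $\gamma>0$ and $h\in C^1(\mathbb R^{n_x})$ with $\mathcal C:=\{h\ge0\}\subseteq\mathcal X$. The robust CBF constraint on $\pi$ is
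$$\langle\nabla h(x),\hat f(x,\pi(x))\rangle+\gamma h(x)\ge r\|\nabla h(x)\|\quad\forall x\in\mathcal X.\tag{2}$$

For stability, we are given $c,V_{\max}>0$ and a positive-definite $V\in C^1(\mathbb R^{n_x})$ with $\mathcal V:=\{V\le V_{\max}\}\subseteq\mathcal X$. On $\mathcal X$ it satisfies $\underline\alpha_V(\|x\|)\le V(x)\le\overline\alpha_V(\|x\|)$ for class-$\mathcal K_\infty$ functions $\underline\alpha_V,\overline\alpha_V$. The robust CLF constraint is
$$\langle\nabla V(x),\hat f(x,\pi(x))\rangle+cV(x)\le-r\|\nabla V(x)\|\quad\forall x\in\mathcal X.\tag{3}$$

### B. Scores, Episodes, and Distribution Shifts

As in [1], an initial state $x_0$ and a policy $\pi$ determine a trajectory $x(t)$, and the score
$$s(x_0,\pi):=\sup_{t\in[0,T]}\|\varepsilon(x(t),\pi(x(t)))\|\tag{4}$$
is a real random variable under $\mu$. For $p\in(0,1)$, its quantile $Q_\pi(p):=\inf\{z:\mu(s(\cdot,\pi)\le z)\ge p\}$ satisfies
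$$\mu\big(s(\cdot,\pi)<Q_\pi(p)\big)\le p\le\mu\big(s(\cdot,\pi)\le Q_\pi(p)\big).\tag{5}$$
Atoms are allowed.

Fix $\alpha,\delta\in(0,1)$. Episode $j$ runs a policy $\pi_j$ from $n_j$ initial states and records the scores in a dataset $D_j$. The threshold $q_j$ is the $k_j$th smallest score, where
$$k_j:=\lceil(1-\bar\alpha_j)n_j\rceil,\qquad\bar\alpha_j:=\alpha-\sqrt{\ln(1/\delta)/(2n_j)}.$$
As in [1], $n_j$ is large enough that $\bar\alpha_j>0$.

The next policy $\pi_{j+1}$ and margin $r_{j+1}$ are computed from $D_j$ and the earlier episodes. A test run of $\pi_{j+1}$ gives the trajectory $x_{j+1}(t)$ and the score $s_{j+1}$. We write $\mathbb P_{n_j}$ for probability over $D_j$, with earlier episodes held fixed.

**Assumption 1.** All calibration and test initial states are independent draws from $\mu$, and their trajectories exist on $[0,T]$.

**Assumption 2.** For any policies $\pi',\pi$ there is a finite $\rho(\pi',\pi)\ge0$ such that $s(x_0,\pi')\le s(x_0,\pi)+\rho(\pi',\pi)$ for $\mu$-almost every $x_0$.

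These are the sampling and shift assumptions of [1]. The shift budget is $M_{j+1}:=\rho(\pi_{j+1},\pi_j)$.

## III. Conformal Certificates via a Fixed Set of Initial States

We call a property $\mathcal A$ of the test run *certified* if
$$\mathbb P_{n_j}\big\{\mathbb P(\mathcal A\mid D_j)\ge1-\alpha\big\}\ge1-\delta.\tag{6}$$

**Theorem 1** (Theorems 1 and 2 of [1], without compactness). *Let Assumptions 1 and 2 hold, and fix an episode $j\ge0$.*

*(Validity). The property $s_{j+1}\le q_j+M_{j+1}$ is certified.*

*Suppose further that $r_{j+1}\ge q_j+M_{j+1}$ and that $\pi_{j+1}$ is continuous.*

*(Safety). If $\pi_{j+1}$ satisfies (2) with $r=r_{j+1}$ and $\mu(\mathcal C)=1$, the following property is certified:*
$$x_{j+1}(t)\in\mathcal C\quad\forall t\in[0,T].$$

*(Stability). If $\pi_{j+1}$ satisfies (3) with $r=r_{j+1}$ and $\mu(\mathcal V)=1$, the following property is certified:*
$$\|x_{j+1}(t)\|\le\underline\alpha_V^{-1}\big(e^{-ct}\,\overline\alpha_V(\|x_{j+1}(0)\|)\big)\quad\forall t\in[0,T].$$

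The complete proof is Appendix A. It uses the number and the set
$$Q_j:=Q_{\pi_j}(1-\alpha),\qquad G_j:=\{x_0:s(x_0,\pi_j)\le Q_j\},$$
neither of which depends on $D_j$ or $\pi_{j+1}$. The outer probability in (6) comes from the event $q_j\ge Q_j$, and the inner one from $\mu(G_j)\ge1-\alpha$. The algorithm does not need to know $Q_j$ or $G_j$.

## IV. Convergence of the Margins

This section is not needed for Theorem 1. Let $\pi_j=\pi_{r_j}$ belong to a family $\{\pi_r\}$ indexed by a compact interval $\mathcal R\subseteq\mathbb R_{\ge0}$, such as the CBF or CLF quadratic-program policies of [1]. The next assumption follows from [1, Assumptions 3 and 4].

**Assumption 3.** For $r\in\mathcal R$, trajectories under $\pi_r$ that start in $\mathcal X_0$ stay in a set $\Omega$ during $[0,T]$. On $\Omega\times\mathcal U$, the maps $f$ and $\varepsilon$ are Lipschitz in $(x,u)$ with constants $(L_x,L_u)$ and $(L_{\varepsilon,x},L_{\varepsilon,u})$. For $x,x'\in\Omega$ and $r,r'\in\mathcal R$,
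$$\|\pi_r(x)-\pi_{r'}(x')\|\le L_\pi\|x-x'\|+L_U|r-r'|.$$

With $\Lambda:=L_x+L_uL_\pi$, the sensitivity constant of [1] is
$$\kappa:=L_U\Big(L_{\varepsilon,u}+(L_{\varepsilon,x}+L_{\varepsilon,u}L_\pi)L_u\int_0^Te^{\Lambda t}\,dt\Big).\tag{7}$$
For $\kappa<1$, the explicit update of [1], [8] is
$$r_{j+1}=\frac{q_j-\kappa r_j}{1-\kappa}\ \text{ if }q_j\ge r_j,\qquad r_{j+1}=\frac{q_j+\kappa r_j}{1+\kappa}\ \text{ if }q_j<r_j.\tag{8}$$
Write $Q(r):=Q_{\pi_r}(1-\alpha)$, and let $\eta_j:=q_j-Q(r_j)$ be the calibration error.

**Theorem 2.** *Let Assumption 3 hold with $\kappa<1$. Suppose that the iterates (8) stay in $\mathcal R$ and that $Q(r_\star)=r_\star$ for some $r_\star\in\mathcal R$. Put $e_j:=|r_j-r_\star|$, $\lambda:=2\kappa/(1-\kappa)$, and $B:=1/(1-\kappa)$.*

*(i) For every $j\ge0$,*
$$e_{j+1}\le\lambda e_j+B|\eta_j|,\qquad e_{j+1}\le\lambda^{j+1}e_0+B\sum_{i=0}^j\lambda^{j-i}|\eta_i|.\tag{9}$$
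*If $\kappa<1/3$ and $\sup_j|\eta_j|\le C$, then $\limsup_je_j\le C/(1-3\kappa)$.*

*(ii) For every $\kappa<1$,*
$$\limsup_je_j\le K\limsup_j|\eta_j|,\qquad K:=\frac{1+3\kappa}{1-\kappa^2}.$$

Part (i) is [1, Theorem 3]. Part (ii) strengthens its last claim, since $K\le1/(1-3\kappa)$ for $\kappa<1/3$.

To control $\eta_j$, choose $\delta_j\in(0,1)$ and set $p_j:=1-\bar\alpha_j$ and $\Delta_j:=\sqrt{\ln(2/\delta_j)/(2n_j)}$. Let $\mathcal J$ be either $\{J_0,\dots,J\}$ or $\{J_0,J_0+1,\dots\}$. The hypotheses of [1, Corollary 1] imply the following.

**Assumption 4.** There are an open interval $I$ and $m>0$ such that, almost surely, for each $j\in\mathcal J$:

- the score under $\pi_j$ has a density of at least $m$ on $I$;
- the levels $p_j\pm\Delta_j$ lie in $(0,1)$;
- the quantiles $Q_{\pi_j}(1-\alpha)$ and $Q_{\pi_j}(p_j\pm\Delta_j)$ lie in $I$.

**Corollary 1.** *Let the hypotheses of Theorem 2 and Assumptions 1 and 4 hold, and put $b_j:=(\Delta_j+\alpha-\bar\alpha_j)/m$. With probability at least $1-\sum_{j\in\mathcal J}\delta_j$,*
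$$e_{j+1}\le\lambda e_j+Bb_j\quad\forall j\in\mathcal J$$
*and, if $\mathcal J$ is infinite, $\limsup_je_j\le K\limsup_jb_j$. In the latter case, $b_j\to0$ implies $r_j\to r_\star$ on the same event.*

This contains [1, Corollary 1], whose asymptotic claims require $\kappa<1/3$. Both results are proved in Appendix B.

## V. Case Studies

Two analytical examples show where the arguments are tight.

### A. A Half-Plane with an Unknown Drift

Take $x=(y,z)\in\mathcal X=\mathbb R^2$, $\mathcal U=\mathbb R$, $\hat f=(u,0)$, $\varepsilon=(-z,0)$, and $h=y$. Let $y(0)=0$ and let $z(0)$ be uniform on $[0,1]$. The score equals $z(0)$ under every policy, so we may take $\rho=0$ and $r_{j+1}=q_j$.

The policy $\pi_r=r-\gamma y$ satisfies (2) and gives $y(t)=(r-z(0))(1-e^{-\gamma t})/\gamma$. The conditional probability of safety is therefore exactly $q_j$. It falls below $1-\alpha$ precisely when $q_j<Q_j$, which has probability $\mathbb P(\mathrm{Bin}(n_j,1-\alpha)\ge k_j)$. Thus Theorem 1 itself implies the binomial tail bound that is the only probabilistic estimate in our proof.

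### B. Alternating Calibration Errors

Consider (8) with $q_j=Q(r_j)+\eta_j$, where $Q(r)=r_\star-\kappa(r-r_\star)$ and $\eta_j=(-1)^jC$. Start at $r_0=r_\star-C/(1+\kappa)$. Substitution shows that the iterates alternate between $r_0$ and $r_\star+KC$. Hence $K$ cannot be improved using only the Lipschitz constant of $Q$ and a bound on $|\eta_j|$. We make no optimality claim for random calibration errors.

## VI. Conclusion

Under the sampling and shift assumptions of [1], the safety and stability certificates follow from one event for the calibration data, one fixed set of initial states, and one differential inequality. The same binomial estimate suffices for the convergence analysis, which under its remaining assumptions holds for all $\kappa<1$.

## Appendix A. Proof of the Certificates

**Lemma 1** ([9], [10]). *If $N\sim\mathrm{Bin}(n,p)$ and $p\le a\le1$, then $\mathbb P(N\ge an)\le e^{-2n(a-p)^2}$.*

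*Proof.* For an integer $i\in[an,n]$ and $0<t<a$, the bound $t(1-t)\le1/4$ gives
$$\frac{d}{dt}\ln\Big[t^i(1-t)^{n-i}e^{2n(a-t)^2}\Big]=\frac{i-nt}{t(1-t)}-4n(a-t)\ge0.$$
The bracket is continuous on $[0,a]$, so its value at $p$ is at most its value at $a$. Multiplying by $\binom ni$ and summing over $i\ge an$ yields
$$e^{2n(a-p)^2}\,\mathbb P(N\ge an)\le\sum_{i\ge an}\binom nia^i(1-a)^{n-i}\le1.\qquad\blacksquare$$

*Proof of Theorem 1.* Recall that $Q_j=Q_{\pi_j}(1-\alpha)$ and $G_j=\{s(\cdot,\pi_j)\le Q_j\}$.

*Step 1: the data.* If $q_j<Q_j$, then at least $(1-\bar\alpha_j)n_j$ calibration scores lie below $Q_j$. By (5), each does so with probability at most $1-\alpha$. Lemma 1 with $a=1-\bar\alpha_j$ gives
$$\mathbb P_{n_j}\{q_j<Q_j\}\le e^{-2n_j(\alpha-\bar\alpha_j)^2}=\delta.$$

*Step 2: the initial state.* Fix a dataset with $q_j\ge Q_j$. This fixes $\pi_{j+1}$, $M_{j+1}$, and $r:=r_{j+1}$. By Assumption 2, almost every $x_0\in G_j$ satisfies
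$$s(x_0,\pi_{j+1})\le Q_j+M_{j+1}\le q_j+M_{j+1}.\tag{10}$$
The test state is independent of the data, and $\mu(G_j)\ge1-\alpha$ by (5). This proves validity. For the other two claims, it suffices to show that (10) implies the stated property whenever $x_0\in\mathcal C$, respectively $x_0\in\mathcal V$.

*Step 3: the trajectory.* Take $(W,\nu,w):=(-h,\gamma,0)$ for safety and $(W,\nu,w):=(V,c,V_{\max})$ for stability. In both cases $w\ge0$ and $x_0\in\{W\le w\}\subseteq\mathcal X$. By (10), $\|\varepsilon\|\le r$ along the trajectory $x(t)$ from $x_0$. Whenever $x(t)\in\mathcal X$, constraint (2) or (3) therefore gives
$$\frac{d}{dt}W(x(t))\le\langle\nabla W,\hat f\rangle+r\|\nabla W\|\le-\nu W(x(t)).$$
Let $t_*$ be the first time in $[0,T]$ at which $x(t)$ lies outside the open set $\mathcal X$, or $T$ if there is none. Then $e^{\nu t}W(x(t))$ is nonincreasing on $[0,t_*]$, so
$$W(x(t))\le e^{-\nu t}W(x_0)\le w\qquad\forall t\in[0,t_*].\tag{11}$$
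In particular $x(t_*)\in\mathcal X$. Hence the trajectory never leaves $\mathcal X$, and (11) holds on $[0,T]$.

For $W=-h$, this says that $x(t)\in\mathcal C$. For $W=V$, it gives $\underline\alpha_V(\|x(t)\|)\le e^{-ct}\,\overline\alpha_V(\|x_0\|)$, which is the stability bound. $\blacksquare$

## Appendix B. Proofs of the Convergence Results

### A. Sensitivity of the quantile

We first show that $Q$ is $\kappa$-Lipschitz. This estimate follows [1] and is included for completeness.

Run $\pi_r$ and $\pi_{r'}$ from the same $x_0\in\mathcal X_0$. Let $g(t)$ be the distance between the two states, and put $\ell:=L_U|r-r'|$. The inputs differ by at most $L_\pi g+\ell$, so $g(t)\le\int_0^t(\Lambda g(\tau)+L_u\ell)\,d\tau$. Grönwall's inequality gives $g(t)\le L_u\ell\int_0^te^{\Lambda\tau}d\tau$.

The model errors differ by at most $L_{\varepsilon,x}g+L_{\varepsilon,u}(L_\pi g+\ell)$, which by (7) is at most $\kappa|r-r'|$. The same bound then holds for the scores. On the set $\{s(\cdot,\pi_r)\le Q(r)\}$, which has measure at least $1-\alpha$, we thus have $s(\cdot,\pi_{r'})\le Q(r)+\kappa|r-r'|$. Hence $Q(r')\le Q(r)+\kappa|r-r'|$, and symmetry gives the claim.

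### B. Proof of Theorem 2

In (8), $r_{j+1}-r_j$ has the sign of $q_j-r_j$, so both branches read $r_{j+1}=q_j+\kappa|r_{j+1}-r_j|$. With $d_j:=r_j-r_\star$ and $y_j:=Q(r_j)-r_\star$, we obtain
$$d_{j+1}=y_j+\eta_j+\kappa|d_{j+1}-d_j|,\qquad|y_j|\le\kappa|d_j|.\tag{12}$$

*Part (i).* The triangle inequality in (12) gives $e_{j+1}\le\kappa e_j+|\eta_j|+\kappa(e_{j+1}+e_j)$. Rearranging and iterating yields (9). If $\kappa<1/3$, then $\lambda<1$ and $B/(1-\lambda)=1/(1-3\kappa)$, which gives the last claim.

*Part (ii).* It suffices to assume $|\eta_j|\le C$ for all $j\ge j_0$ and to show $\limsup_je_j\le KC$. Put $\theta:=2\kappa/(1+\kappa)<1$, so that $K=(1+\theta)/(1-\kappa)$. Write $z^+:=\max\{z,0\}$.

Since $y_{j+1}\le y_j+\kappa|d_{j+1}-d_j|$, equation (12) implies
$$y_j-d_j\le C\qquad\forall j>j_0.\tag{13}$$
Fix $j>j_0$. We claim that
$$d_j\ge-KC\qquad\text{and}\qquad y_j-\kappa d_j\le\theta C.\tag{14}$$
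Both are clear if $d_j\ge0$. If $d_j<0$, then $\kappa d_j\le y_j\le-\kappa d_j$. Together with (13), this gives $d_j\ge-C/(1-\kappa)\ge-KC$ and
$$y_j-\kappa d_j=\theta(y_j-d_j)+(1-\theta)(y_j+\kappa d_j)\le\theta C.$$

If $d_{j+1}\ge d_j$, then (12) and (14) give
$$(1-\kappa)d_{j+1}=y_j-\kappa d_j+\eta_j\le(1+\theta)C,$$
so $d_{j+1}\le KC$. Otherwise,
$$(1+\kappa)d_{j+1}=y_j+\kappa d_j+\eta_j\le2\kappa d_j^++C,$$
so $d_{j+1}\le\theta d_j^++(1-\theta)KC$.

In either case $(d_{j+1}-KC)^+\le\theta(d_j-KC)^+$, whence $\limsup_jd_j\le KC$. The lower bound in (14) completes the proof. $\blacksquare$

### C. Proof of Corollary 1

Fix $j\in\mathcal J$ and condition on the earlier episodes. Let $F$ be the distribution function of the score under $\pi_j$, and put $z_\pm:=Q_{\pi_j}(p_j\pm\Delta_j)$.

If $q_j<z_-$, then at least $p_jn_j$ scores lie below $z_-$, and by (5) each does so with probability at most $p_j-\Delta_j$. If $q_j>z_+$, then at least $n_j-k_j+1>(1-p_j)n_j$ scores lie above $z_+$, and each does so with probability at most $1-p_j-\Delta_j$. By Lemma 1, each of these two events has probability at most $e^{-2n_j\Delta_j^2}=\delta_j/2$.

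Outside them, $q_j\in[z_-,z_+]\subseteq I$. Since $F$ is continuous on $I$, (5) gives $F(z_\pm)=p_j\pm\Delta_j$ and $F(Q(r_j))=1-\alpha$. The density bound then yields
$$m|\eta_j|\le|F(q_j)-(1-\alpha)|\le\Delta_j+\alpha-\bar\alpha_j.$$
By a union bound, $|\eta_j|\le b_j$ for all $j\in\mathcal J$ with probability at least $1-\sum_{j\in\mathcal J}\delta_j$. On this event, Theorem 2 gives every claim. $\blacksquare$
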